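\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Exact Conditions for Contracting and Robust Recurrent Equilibrium Networks:\\ A Complete Direct Parameterization and a Superlinear Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Revay, Wang and Manchester gave a linear matrix inequality (LMI) under which a recurrent equilibrium network (REN) is well-posed, contracting and satisfies an incremental integral quadratic constraint (IQC), uniformly over all biases and slope-restricted activations. We replace their sufficient condition by a necessary and sufficient one. We then construct a real-analytic diffeomorphism from $\R^N$ onto the set of \emph{all} weights with these guarantees. This is a direct parameterization that omits no model and has no redundant parameters. The enlargement is superlinear in the number $n$ of states. With only two neurons, the new set contains networks for which the earlier LMI fails until the range of slopes is narrowed by a factor of order $n^{3/2}$. For fixed $q\ge2$ neurons the factor is at least of order $n^{2-1/q}$, and for $q\ge\log n$ it is at least of order $qn^2/\log^3n$. If a fixed loss in contraction rate is accepted, the worst-case factor has order exactly $q$, whatever the number of states.
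\end{abstract}

\section{Introduction}
A learned dynamical model is usually simulated on new inputs or connected to other systems, so its stability cannot be left to the training data. The recurrent equilibrium networks of Revay, Wang and Manchester \cite{ren} address this by construction. Their main theorem \cite[Theorem 1]{ren} certifies contraction and incremental IQCs with one quadratic form and one diagonal multiplier. A smooth map from $\R^N$ to the certified weights then allows training without constraints.

This paper determines which weights that theorem leaves out.
\begin{enumerate}
\item We give \emph{exact conditions} for the same guarantees, on the same architecture and with the same activations (Theorem~\ref{th:exact}).
\item We give a \emph{complete direct parameterization} of the weights that meet them (Theorem~\ref{th:direct}).
\item We show that the conservatism removed is \emph{superlinear} in the state dimension as soon as there are two neurons (Theorem~\ref{th:gap}), and we find its exact order when some contraction rate is given up (Theorem~\ref{th:slack}).
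\end{enumerate}

\subsection{Certificates for Neural Dynamical Models}
The approach of \cite{ren} has been carried over to continuous time \cite{node}, to feedforward networks \cite{sandwich} and to recurrent deep networks \cite{r2dn}. Gokhale et al.\ \cite{gokhale} derive the sharpest contraction LMIs available from the S-lemma for firing-rate and Hopfield networks, and parameterize the resulting weights. Where these parameterizations are complete, it is relative to a sufficient LMI. Other certificates use non-Euclidean norms \cite{davydov} or special properties of the ReLU \cite{noori}. Universal approximation results \cite{youla,murari} allow the network to grow, whereas here its dimensions are fixed.

\subsection{Exact Tests for Absolute Stability}
Stability under time-varying gains is classically characterized by an invariant norm \cite{molchanov}. For switched linear systems, Lee and Dullerud showed that path-dependent LMIs are exact for both stability and gain \cite{ld1,ld2}. The link between incremental stability of Lur'e systems and time-varying linear gains is studied in \cite{fromion}. Our LMIs are of the Lee--Dullerud type. What Theorem~\ref{th:exact} adds is a lossless reduction to them: a single time-invariant activation, shared by all neurons of an equilibrium layer, reproduces every switching sequence, with no controllability assumption.

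\subsection{Conservatism of the Circle Criterion}
The LMI of \cite{ren} is a multivariable circle criterion. Megretski asked whether the scalar criterion is accurate up to a constant \cite{meg1}. The formulation of that question for cyclic matrices has a negative answer \cite{meg2,rump2}. For static problems, gaps linear in the number of uncertain gains appear in Rump's work on the sign-real spectral radius \cite{rump1}. We know of no earlier lower bound that is superlinear in the order for a fixed number of nonlinearities.

\subsection{Structure of this Paper}
Section~\ref{sec:setup} defines the model sets. Section~\ref{sec:exact} characterizes them, Section~\ref{sec:direct} parameterizes them, and Section~\ref{sec:gap} compares them with those of \cite{ren}. The proofs are in the Appendix.

\subsection{Notation}
We write $|x|_P^2=x^\top Px$, and $\|\cdot\|_F$ for the Frobenius norm. The \emph{cube} is the set of $q\times q$ diagonal matrices with entries in $[-1,1]$, and $\Sigma$ is its set of $2^q$ vertices. An element $s=(s_0,\dots,s_{k-1})$ of $\Sigma^k$ is a \emph{word}. Deleting its last letter gives $s^-$, and deleting its first letter gives $s^+$.

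\section{Uniformly Contracting and Robust Models}\label{sec:setup}
A REN has state $x_t\in\R^n$, input $u_t\in\R^m$, output $y_t\in\R^p$ and $q$ neurons:
\begin{equation}\label{eq:orig}
\begin{bmatrix}x_{t+1}\\v_t\\y_t\end{bmatrix}
=W\begin{bmatrix}x_t\\\sigma(v_t)\\u_t\end{bmatrix}+\bar b .
\end{equation}
As in \cite{ren}, the activation $\sigma:\R\to\R$ acts elementwise, is piecewise differentiable, and has difference quotients in $[0,1]$.

We first centre this interval. Let $W_{22}$ be the middle $q\times q$ block of $W$. If $I-W_{22}/2$ is singular, then \eqref{eq:orig} is ill-posed for $\sigma(v)=v/2$. Otherwise we write $\sigma(v)=(v+\phi(v))/2$ and solve for $v_t$, obtaining
\begin{equation}\label{eq:ren}
\begin{bmatrix}x_{t+1}\\v_t\\y_t\end{bmatrix}
=\underbrace{\begin{bmatrix}A&B_1&B_2\\C_1&D_{11}&D_{12}\\C_2&D_{21}&D_{22}\end{bmatrix}}_{M}
\begin{bmatrix}x_t\\w_t\\u_t\end{bmatrix}
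+\begin{bmatrix}b_x\\b_v\\b_y\end{bmatrix},
\qquad w_t=\phi(v_t),
\end{equation}
where $\phi$ has slopes in $[-1,1]$. The map $W\mapsto M$ is a rational diffeomorphism onto $\{M:\det(I+D_{11})\ne0\}$, inverted by substituting $w=2\sigma(v)-v$. We therefore work with $M$.

Fix $\bar\alpha\in(0,1]$ and a supply rate
\[
\Sc(y,u)=y^\top Qy+2u^\top Sy+u^\top Ru,\qquad Q\preceq0 .
\]

\begin{definition}\label{def:sets}
The set $\Cc$ of \emph{uniformly contracting} weights consists of those $M$ for which there are $K>0$ and $\alpha<\bar\alpha$ with the following property. For every activation and bias, \eqref{eq:ren} has a unique solution $v_t$ for each $(x_t,u_t)$, and two trajectories with the same input satisfy $|x_t-x'_t|\le K\alpha^t|x_0-x_0'|$.

The set $\Rc$ of \emph{uniformly robust} weights consists of those $M\in\Cc$ for which there are $\eta>0$ and a function $e\ge0$ with $e(a,a)=0$ such that, for every activation, bias, horizon $k$ and pair of trajectories,
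\begin{equation}\label{eq:iqc}
\sum_{t<k}\Sc(y_t-y_t',u_t-u_t')\ge\eta\sum_{t<k}|u_t-u_t'|^2-e(x_0,x_0').
\end{equation}
\end{definition}

Write $(x^+,v,y)=M(x,w,u)$. In these coordinates the contraction LMI of \cite[Theorem 1]{ren} is the case $\kappa=1$ of the following condition: for some $P\succ0$ and diagonal $\Lambda\succ0$,
\begin{equation}\label{eq:old}
|x^+|_P^2-\bar\alpha^2|x|_P^2+|v|_\Lambda^2-\kappa^2|w|_\Lambda^2<0
\qquad\text{whenever }u=0,\ (x,w)\ne0 .
\end{equation}
The robust LMI there requires the same left side to be less than $\Sc(y,u)$ for all $(x,w,u)\ne0$. These LMIs are strict and involve neither the activation nor the bias. Hence they imply $M\in\Cc$ and $M\in\Rc$, respectively.

\section{Exact Conditions for RENs}\label{sec:exact}
For $\Delta$ in the cube let $d(\Delta)=\det(I-D_{11}\Delta)$, and let
\[
\Dc=\{M:d(s)>0\text{ for all }s\in\Sigma\}.
\]
Closing the loop $w=\Delta v$ gives the system matrix
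\[
M_\Delta=\begin{bmatrix}A_\Delta&B_\Delta\\C_\Delta&D_\Delta\end{bmatrix}
=\begin{bmatrix}A&B_2\\C_2&D_{22}\end{bmatrix}
+\begin{bmatrix}B_1\\D_{21}\end{bmatrix}\Delta(I-D_{11}\Delta)^{-1}\begin{bmatrix}C_1&D_{12}\end{bmatrix}.
\]
A word $s\in\Sigma^k$ defines the \emph{switched system} $(x_{t+1},y_t)=M_{s_t}(x_t,u_t)$, $0\le t<k$. Let $\Phi_s=A_{s_{k-1}}\cdots A_{s_0}$, and let $H_s$ be the input-output matrix of this system from $x_0=0$. Its joint spectral radius is
\[
\alpha(M)=\lim_{k}\max_{s\in\Sigma^k}\|\Phi_s\|^{1/k}=\inf_k\max_{s\in\Sigma^k}\|\Phi_s\|^{1/k}.
\]

\begin{theorem}\label{th:exact}
The following hold in all dimensions.
\begin{enumerate}
\item \textbf{Contraction:} $M\in\Cc$ if and only if $M\in\Dc$ and, for some $k\ge0$, there are matrices $X_s\succ0$, $s\in\Sigma^k$, with
\begin{equation}\label{eq:lmiC}
\bar\alpha^2X_{s^-}-A_{s_0}^\top X_{s^+}A_{s_0}\succ0\qquad\text{for all }s\in\Sigma^{k+1}.
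\end{equation}
Equivalently, $M\in\Dc$ and $\alpha(M)<\bar\alpha$.
\item \textbf{Robustness:} $M\in\Rc$ if and only if $M\in\Cc$ and, for some $k\ge0$, there are matrices $P_s\succ0$, $s\in\Sigma^k$, with
\begin{equation}\label{eq:lmiR}
|A_{s_0}x+B_{s_0}u|^2_{P_{s^+}}-|x|^2_{P_{s^-}}<\Sc(C_{s_0}x+D_{s_0}u,u)
\end{equation}
for all $s\in\Sigma^{k+1}$ and $(x,u)\ne0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:exact}. Substituting $w=s_0v$ in the LMIs of \cite{ren} cancels the multiplier terms, so every model certified there passes these tests with $k=0$.

\begin{remark}\label{rem:relu}
For a ReLU network with $\operatorname{rank}D_{12}=q$, the conditions are necessary for that single model. Its well-posedness means that $I-W_{22}$ has positive principal minors \cite{cps}, which is the condition $M\in\Dc$. The input can then place each $v_t$ in any open orthant, so every word occurs.
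\end{remark}

\begin{remark}
The number of inequalities is exponential in $q(k+1)$. No exact test runs in polynomial time unless $\mathrm P=\mathrm{NP}$, since positivity of all principal minors is already co-NP-complete \cite{coxson}.
\end{remark}

\section{A Complete Direct Parameterization}\label{sec:direct}
Theorem~\ref{th:exact} describes $\Cc$ and $\Rc$ as unions over certificates of unbounded size. We now parameterize each union at once, without certificate variables.

If $\Rc\ne\emptyset$, then \eqref{eq:lmiR} at $x=0$ gives a matrix $D_0$ with $\Sc(D_0u,u)>0$ for $u\ne0$. Replacing $y$ by $y-D_0u$ and rescaling $u$ is an invertible affine change of $M$. After it we have
\[
\Sc(y,u)=|u|^2+2u^\top Sy-|L_Qy|^2
\]
for some $L_Q$ and a new $S$. With these two matrices acting at each time step, put
\[
Z_s=-\begin{bmatrix}SH_s+H_s^\top S^\top&H_s^\top L_Q^\top\\L_QH_s&0\end{bmatrix},
\qquad p_s=\prod_{t<k}2^{-q}d(s_t),\qquad s\in\Sigma^k .
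\]
Let $\psi(x)=e^x-1-x$, and define $h:\Dc\to(0,\infty]$ by
\begin{equation}\label{eq:h}
h(M)=\sum_{s\in\Sigma}\frac{2^{-q}}{d(s)}
+\sum_{k\ge1}k^k\sum_{s\in\Sigma^k}p_s
\left[\left(\frac{\|\Phi_s\|_F}{\bar\alpha^k}\right)^{2k}+e^{-k^2}\tr\psi(k^2Z_s)\right].
\end{equation}
We identify weight matrices with $\R^N$, where $N=(n+q+p)(n+q+m)$.

\begin{theorem}\label{th:direct}
Suppose $\Rc\ne\emptyset$. For each $X\in\R^N$ there is exactly one $t>0$ with $tX\in\Dc$ and
\begin{equation}\label{eq:root}
t\,h(tX)=1 .
\end{equation}
The map $X\mapsto tX$ is a real-analytic diffeomorphism from $\R^N$ onto $\Rc$. If the terms containing $Z_s$ are omitted from \eqref{eq:h}, the same construction gives a real-analytic diffeomorphism from $\R^N$ onto $\Cc$.
\end{theorem}

The proof is in Appendix~\ref{app:direct}. It is folklore that an open star-shaped set is diffeomorphic to $\R^N$. The work here is to show that $\Cc$ and $\Rc$ are such sets and to give the map explicitly. The determinants $2^{-q}d(s)$ form a probability distribution on $\Sigma$, and Jensen's inequality for this distribution makes every term of \eqref{eq:h} nondecreasing along rays.

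\begin{remark}
The biases remain free. Since $X$ is only multiplied by a scalar, any linear subspace is mapped onto its intersection with $\Cc$ or $\Rc$. Acyclic, sparse and convolutional patterns in the centred weights are thus also parameterized completely. The difficulty of imposing such patterns in \cite{ren} is discussed in \cite{r2dn}.
\end{remark}

\section{Size of the Enlarged Model Class}\label{sec:gap}
Let $\kappa(M)$ be the infimum of the $\kappa>0$ for which \eqref{eq:old} is feasible, and let
\[
\Gamma(n,q)=\sup_{M\in\Cc}\kappa(M).
\]
Condition \eqref{eq:old} covers activations $\sigma$ with slopes in an interval of length $1/\kappa$ about $1/2$. Equivalently, the theorem of \cite{ren} applies only after the second block row of $M$ is divided by more than $\kappa(M)$. Rescaling the first block row shows that $\Gamma$ does not depend on $\bar\alpha$.

\begin{theorem}\label{th:gap}
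There is an absolute constant $c>0$ such that, for all integers $2\le k\le q$ and $n\ge24k$,
\begin{equation}\label{eq:gap}
\Gamma(n,q)\ge c\,\frac qk\left(\frac nk\right)^{2-1/k}.
\end{equation}
For $k=q$ the bound holds already among networks with $D_{11}=0$.
\end{theorem}

In particular $\Gamma(n,2)=\Omega(n^{3/2})$. Taking $k=\lceil\log n\rceil$ gives $\Gamma(n,q)=\Omega(qn^2/\log^3n)$ for $q\ge\log n$. The same bounds hold over any nonempty $\Rc$, since the output can be chosen as $y=D_0u$.

The proof is in Appendix~\ref{app:gap}. Its basic element is a loop that is stable because it averages, but has a resonance whose height is proportional to its order. One such loop converts a slow signal into an oscillation, and a second converts it back. The pair has bounded true gain, while \eqref{eq:old} charges for both resonances. On a slower time scale the pair behaves as one neuron, so the construction can be repeated. In this way $k$ neurons account for $2k-1$ resonances.

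These examples contract at a rate very close to $\bar\alpha$. The next result shows that they must.

\begin{theorem}\label{th:slack}
Every $M\in\Cc$ satisfies
\[
\kappa(M)\le\frac{q}{1-\alpha(M)/\bar\alpha}.
\]
For $q\ge3$ there is $M\in\Cc$ with $\alpha(M)=0$ and $\kappa(M)\ge\frac12\cot(\pi/q)$.
\end{theorem}

The proof, in Appendix~\ref{app:slack}, uses Gaussian rounding in the spirit of \cite{gw,btn}.

\section{Conclusions}
We have characterized and directly parameterized all REN weights that have the uniform guarantees of \cite{ren}. The conservatism this removes is superlinear in the state dimension with two neurons, and at least nearly quadratic with logarithmically many.

Two matters remain open. Evaluating \eqref{eq:h} as written takes exponential work, so the parameterization of \cite{ren} remains the practical choice for large networks. Also, we have not proved an upper bound on $\Gamma(n,q)$, and we do not know whether the exponent $2-1/q$ is optimal for $q\ge2$.

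\appendix
\subsection{Proof of Theorem~\ref{th:exact}}\label{app:exact}
For $\Delta$ in the cube and $s\in\Sigma$, put $\pi_s(\Delta)=\prod_i(1+s_{ii}\Delta_{ii})/2$. The function $d(\Delta)$ and each entry of $d(\Delta)M_\Delta$ are determinants in which $\Delta_{ii}$ enters one column only, affinely. For $M\in\Dc$, multi-affine interpolation gives
\begin{equation}\label{eq:interp}
d(\Delta)=\sum_{s\in\Sigma}\pi_s(\Delta)d(s),\qquad
d(\Delta)M_\Delta=\sum_{s\in\Sigma}\pi_s(\Delta)d(s)M_s .
\end{equation}
Thus $d>0$ on the cube, and each $M_\Delta$ is a convex combination of the $M_s$.

\emph{Sufficiency.} Let $M\in\Dc$. The increments of the map $v\mapsto v-D_{11}\phi(v)$ have the form $(I-D_{11}\Delta)(v-v')$, and these matrices have uniformly bounded inverses. The map is therefore injective with closed range. Its range is open by invariance of domain, so it is a bijection and the REN is well-posed. The difference of two trajectories evolves by matrices $M_{\Delta_t}$ with $\Delta_t$ in the cube.

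Under \eqref{eq:lmiC}, the norm $V(x)=\max_s|x|_{X_s}$ satisfies
\begin{equation}\label{eq:norm}
V(A_\Delta x)\le\alpha V(x)
\end{equation}
at the vertices, for some $\alpha<\bar\alpha$. By convexity it does so on the whole cube, and hence $M\in\Cc$. Under \eqref{eq:lmiR}, the function $U(x)=\max_s|x|^2_{P_s}$ satisfies
\[
U(A_\Delta x+B_\Delta u)-\Sc(C_\Delta x+D_\Delta u,u)\le U(x)-\eta|u|^2
\]
at the vertices, for some $\eta>0$. The left side is convex in $M_\Delta$ because $Q\preceq0$, so this too holds on the cube. Summing over time gives \eqref{eq:iqc}.

\emph{Necessity of $M\in\Dc$.} Suppose $(I-D_{11}\Delta)\xi=0$ with $\xi\ne0$ and $\Delta$ in the cube. Choose a piecewise linear $\phi$ with $\phi(i)=0$ and slope $\Delta_{ii}$ near $i$, for $i=1,\dots,q$. Take $b_v=(1,\dots,q)^\top$, $x=0$ and $u=0$. Then $v=b_v+\varepsilon\xi$ is a solution for all small $\varepsilon$. Well-posedness thus forces $d\ne0$ on the cube, and $d(0)=1$.

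The rest of the converse rests on the following lemma.

\begin{lemma}\label{lem:real}
Let $M\in\Dc$, let $A$ be Schur stable, and let $s\in\Sigma^k$. There are a piecewise linear activation, a bias and a trajectory of \eqref{eq:ren} on $0\le t<k$ such that adding any sufficiently small solution of the switched system for $s$ gives another trajectory of \eqref{eq:ren}.
\end{lemma}

\begin{IEEEproof}
Set $b_x=0$, and for now treat $b_v,x_0,u,w$ as free. The linear equations assign to each \emph{site} $(t,i)$, $0\le t<k$, $1\le i\le q$, the value
\[
v_t^i=b_v^i+c_iA^tx_0+\sum_\tau f^i_{t-\tau}u_\tau+\sum_{\tau,j}g^{ij}_{t-\tau}w^j_\tau .
\]
Here $c_i$ is row $i$ of $C_1$, and $f^i_l,g^{ij}_l$ are Markov parameters, zero for $l<0$. Call a choice \emph{consistent} if any two sites $a,a'$ satisfy either $(v_a,w_a)=(v_{a'},w_{a'})$ or $|w_a-w_{a'}|<|v_a-v_{a'}|$. Any choice with $w=0$ is consistent. Fix a consistent choice with the largest number of distinct values $v_a$, and call a site \emph{simple} if its value occurs once.

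Small changes of $b_v$, $x_0$, $u$, and of $w$ at simple sites, preserve consistency and keep distinct values distinct. By maximality they keep equal values equal. So if $v_a=v_{a'}$, the linear expression $v_a-v_{a'}$ has zero coefficient on each of these variables. The coefficient on $b_v$ shows that $a$ and $a'$ belong to the same neuron.

Let $\tau_i$ be the first time $t$ at which $(t,i)$ is not simple, with $\tau_i=k$ if there is none. Suppose $\tau_i<k$, so that $v^i_{\tau_i}=v^i_{\tau_i+r}$ for some $r\ge1$. The coefficient on $x_0$ gives $c_iA^{\tau_i}(I-A^r)=0$, hence $c_iA^{\tau_i}=0$. Thus $f^i_l$ and $g^{ij}_l$ vanish for $l>\tau_i$. The coefficients on $u$ and on $w^j_\tau$, $\tau<\tau_j$, give
\[
f_l^i=f^i_{l+r}\quad(0\le l\le\tau_i),\qquad
g^{ij}_l=g^{ij}_{l+r}\quad(\tau_i-\tau_j<l\le\tau_i).
\]
By downward induction, $f^i\equiv0$ and $g^{ij}_l=0$ for all $l>\tau_i-\tau_j$.

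It follows that, on the set of sites $\mathcal Z=\{(t,i):t\ge\tau_i\}$, the values $v$ depend only on the bias and on the values of $w$ in $\mathcal Z$. The principal minors of $I-D_{11}s_t$ are values of $d$ on the cube, so they are nonzero. Induction on $t$ now shows that every solution of the switched system has $v=w=0$ on $\mathcal Z$.

All sites outside $\mathcal Z$ are simple. The chords between distinct points $(v_a,w_a)$ have slopes strictly inside $(-1,1)$. We can therefore pass a piecewise linear $1$-Lipschitz function $\phi$ through all these points, with slope $(s_t)_{ii}$ near $v_t^i$ for each $(t,i)\notin\mathcal Z$. This $\phi$ has the required property.
\end{IEEEproof}

\emph{Necessity of \eqref{eq:lmiC}.} Let $M\in\Cc$. Taking $\phi=0$ shows that $A$ is Schur stable. By the lemma, $\|\Phi_s\|\le K\alpha^k$ for all $s\in\Sigma^k$, so $\alpha(M)<\bar\alpha$. Given only $\alpha(M)<\bar\alpha$, put
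\[
X_s=I+\sum_{j=1}^k\bar\alpha^{-2j}\Phi_{s_0\dots s_{j-1}}^\top\Phi_{s_0\dots s_{j-1}} .
\]
The left side of \eqref{eq:lmiC} equals $\bar\alpha^2(I-\bar\alpha^{-2k-2}\Phi_s^\top\Phi_s)$, which is positive definite for large $k$.

\emph{Necessity of \eqref{eq:lmiR}.} Let $M\in\Rc$. By the lemma, the switched system satisfies
\begin{equation}\label{eq:zero}
\sum_t\Sc(y_t,u_t)\ge\eta\sum_t|u_t|^2\qquad\text{for all words and inputs, when }x_0=0 .
\end{equation}
We derive \eqref{eq:lmiR} from \eqref{eq:zero} and $\alpha(M)<1$. The $\ell_2$ gains from $(x_0,u)$ to $(x,y)$ are bounded uniformly in the word. Split $y$ into its free and forced parts. For small $\varepsilon>0$ and some $K_1$, both independent of the word, we obtain
\[
\sum_t\bigl[\varepsilon|x_t|^2+\varepsilon|u_t|^2-\Sc(y_t,u_t)\bigr]
\le-\tfrac\eta2\|u\|_2^2+K_1|x_0|\bigl(|x_0|+\|u\|_2\bigr).
\]
For a nonempty word $s$, the maximum of the left side over $u$ is therefore a quadratic form $|x_0|^2_{Y_s}$ with $Y_s\preceq K_2I$ uniformly. Taking $u=0$ and using $Q\preceq0$ gives $Y_s\succeq\varepsilon I$. Dynamic programming gives, for $(x^+,y)=M_{s_0}(x,u)$,
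\[
|x|^2_{Y_{s_0\dots s_j}}\ge\varepsilon|x|^2+\varepsilon|u|^2-\Sc(y,u)+|x^+|^2_{Y_{s_1\dots s_j}} .
\]
Put $P_s=k^{-1}\sum_{j=1}^kY_{s_0\dots s_{j-1}}$ and average this inequality over $j=1,\dots,k$. The left side becomes at most $|x|^2_{P_{s^-}}+K_2|x|^2/k$, and the last term becomes $|x^+|^2_{P_{s^+}}$. This proves \eqref{eq:lmiR} for $k>K_2/\varepsilon$.

\subsection{Proof of Theorem~\ref{th:direct}}\label{app:direct}
We treat $\Rc$. For $\Cc$, delete every statement about $Z_s$.

Let $\bar\lambda(M)=\sup_s\lambda_{\max}(Z_s)$, taken over all words. The Schur complement of the lower right block of $I-Z_s$ is the matrix of the form $\sum_t\Sc(y_t,u_t)$ with $y=H_su$. When $\alpha(M)<1$ the $H_s$ are uniformly bounded, so \eqref{eq:zero} holds for some $\eta>0$ exactly when $\bar\lambda(M)<1$. By Appendix~\ref{app:exact},
\begin{equation}\label{eq:char}
\Rc=\{M\in\Dc:\alpha(M)<\bar\alpha,\ \bar\lambda(M)<1\}.
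\end{equation}
Also $2^{-q}\sum_sd(s)=d(0)=1$, so $h\ge1$ by Jensen's inequality. Below we group the rows and columns of $Z_s$ by time.

\emph{Step 1: $\Rc$ is open and $h$ is analytic on it.} Let $M\in\Rc$. By \eqref{eq:norm}, with the norm complexified, there is a complex neighbourhood of $M$ on which $\|\Phi_s\|_F\le K\alpha^k$ for all $s\in\Sigma^k$ and all $k$, with $\alpha<\bar\alpha$. The blocks of $H_s$ then decay geometrically away from the diagonal. Hence $Z_s$ is bounded and continuous in $M$, uniformly in $s$. On a smaller neighbourhood, its Hermitian part is at most $\lambda I$ for a fixed $\lambda\in(0,1)$. The real points of this neighbourhood belong to $\Rc$.

Extend \eqref{eq:h} holomorphically by reading $\|\Phi_s\|_F^2$ as $\tr\Phi_s^\top\Phi_s$. Since $\|\exp(k^2Z_s)\|\le e^{\lambda k^2}$, its $k$th term is at most $(Ck)^ke^{-c'k^2}$ in modulus, for constants $C,c'>0$. The series converges uniformly on the neighbourhood, so its sum is analytic.

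\emph{Step 2: $h=\infty$ on $\Dc\setminus\Rc$.} We have $p_s\ge a^k$ for some $a>0$. If $\alpha(M)\ge\bar\alpha$, then for each $k$ some word has $\|\Phi_s\|_F\ge\bar\alpha^k$, and the $k$th term is at least $(ak)^k$.

Otherwise $\alpha(M)<1$ and $\bar\lambda(M)\ge1$. Take any word $s$. Cut time into consecutive windows of length $k$, and keep only the corresponding diagonal blocks of $Z_s$. Each is a principal submatrix of some $Z_{s'}$ with $s'\in\Sigma^k$. Averaging over the $k$ positions of the cuts multiplies block $(\tau,\tau')$ of $Z_s$ by $\max(0,1-|\tau-\tau'|/k)$. By geometric decay, this changes $Z_s$ by at most $C/k$ in norm, with $C$ independent of $s$ and $k$. Consequently
\[
\max_{s'\in\Sigma^k}\lambda_{\max}(Z_{s'})\ge\bar\lambda(M)-C/k\ge1-C/k .
\]
For $k>C$, the $k$th term is thus at least $(ak)^ke^{-k^2}\psi(k^2-Ck)$, which tends to infinity.

\emph{Step 3: if $M\in\Dc$ and $0\le t\le1$, then $tM\in\Dc$ and $h(tM)\le h(M)$.} At a vertex $s$, the weights $tM$ have determinant $d(ts)>0$ and system matrix $tM_{ts}$. Note that $\sum_{s}\pi_{s'}(ts)=1$ for each vertex $s'$. By \eqref{eq:interp} and convexity of $1/x$, the first sum in \eqref{eq:h} is no larger at $tM$ than at $M$.

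Regard the bracket in \eqref{eq:h} as a function $F(N_0,\dots,N_{k-1})$ of the $k$ system matrices. Both $\Phi_s$ and $Z_s$ are affine in each $N_\tau$ separately, so $F$ is convex in each argument.

Multiplying all the arguments by $t$ does not increase $F$. Indeed, it multiplies $\Phi_s$ by $t^k$, and block $(\tau,\tau')$ of $Z_s$ by $t^{1+|\tau-\tau'|}$. The numbers $t^{|j|}$ are the Fourier coefficients of a probability measure on the circle, so the new matrix is $t$ times an average of unitary conjugates of $Z_s$. The function $\tr\psi$ is convex on Hermitian matrices, unitarily invariant, nonnegative, and zero at zero, which proves the assertion.

Applying Jensen's inequality to one argument at a time, with the weights from \eqref{eq:interp}, now gives
\[
\Bigl(\prod_\tau d(ts_\tau)\Bigr)F(tM_{ts_0},\dots,tM_{ts_{k-1}})
\le\sum_{s'\in\Sigma^k}\Bigl(\prod_\tau\pi_{s'_\tau}(ts_\tau)d(s'_\tau)\Bigr)F(M_{s'_0},\dots,M_{s'_{k-1}}).
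\]
Summing over $s$ proves the claim term by term.

\emph{Step 4: inversion.} By Steps 1--3, $\Rc=\{M\in\Dc:h(M)<\infty\}$ is open and star-shaped about $0$. For each $X$, the set of $t\ge0$ with $tX\in\Rc$ is an interval $[0,t_*)$. On it, $t\,h(tX)$ has derivative at least $1$.

This function also tends to infinity as $t\uparrow t_*$. If $t_*=\infty$, use $h\ge1$. If $t_*X\notin\Dc$, some $d(s)$ tends to zero. If $t_*X\in\Dc$, use Step 2 and the continuity of the partial sums.

Hence \eqref{eq:root} has a unique root, and $M\mapsto h(M)M$ is an analytic bijection from $\Rc$ onto $\R^N$. Its Jacobian determinant is $h^{N-1}(h+\langle\nabla h,M\rangle)>0$. Its inverse, which is $X\mapsto tX$, is therefore analytic.

\subsection{Proof of Theorem~\ref{th:gap}}\label{app:gap}
Take $\bar\alpha=1$. We work with the linear systems obtained by setting $w_t=\Delta_tv_t$, and call such a system \emph{stable} if it is exponentially stable uniformly over all sequences $\Delta_t$ in the cube. By Theorem~\ref{th:exact}, a well-posed stable system belongs to $\Cc$. Transfer functions always refer to the linear part, with $w$ as a free input.

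The kernel of a stable system decays geometrically, uniformly in $(\Delta_t)$. Its $\ell_1$ and $\ell_\infty$ gains therefore change by $o(1)$, uniformly, when signals are weighted by $\vartheta^{-t}$ and $\vartheta\uparrow1$. In particular, a strictly causal loop of stable systems is stable if its $\ell_1$ or $\ell_\infty$ loop gain is uniformly less than one.

\emph{Step 1: averaging filters.} Fix an integer $\nu\ge2$, and put
\[
\beta=\frac{\pi}{\nu+2},\qquad r=\cos^2\beta,\qquad\rho=1-r .
\]
Let $J(x)$ be the Fej\'er--Korovkin kernel, that is, $|\sum_{j=0}^\nu\sin((j+1)\beta)e^{ijx}|^2$ normalized to have mean one. It is a nonnegative even trigonometric polynomial of degree $\nu$. Its first Fourier coefficient is $\hat J_1=\cos\beta$, because $\sin j\beta+\sin(j+2)\beta=2\cos\beta\sin(j+1)\beta$.

For small $\omega>0$ let $\theta=1-\omega^2$. Let $K_\pm$ be the filters with impulse responses
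\[
c_\pm(1-\theta)\theta^{l-1}J(\omega l\mp\beta),\qquad l\ge1,
\]
where $c_\pm$ makes each response sum to one. Their transfer functions
\[
K_\pm(z)=c_\pm\sum_{|j|\le\nu}\hat J_je^{\mp ij\beta}\frac{(1-\theta)e^{ij\omega}}{z-\theta e^{ij\omega}}
\]
have a common denominator of degree $2\nu+1$. As $\omega\to0$, only the term $j=0$ survives at $z=1$, and only $j=1$ survives at $z=e^{i\omega}$. Hence $c_\pm\to1$ and $K_\pm(e^{i\omega})\to e^{\mp i\beta}\cos\beta$. The impulse responses, extended by zero, have total variation $O(\omega)$. In particular $K_\pm(z)\to0$ at each fixed $z\ne1$ on the unit circle.

Set
\[
K=\tfrac12(K_++K_-),\qquad L=\tfrac12(K_+-K_-),\qquad T=\frac{rL}{1-rK}.
\]
Then $T(z)\to0$ at each fixed $z\ne1$ on the unit circle, while
\begin{equation}\label{eq:tau}
|T(e^{i\omega})|\to\gamma:=\frac{\cos^3\beta}{\sin\beta\,(1+\cos^2\beta)}\ge\frac{\nu}{14}.
\end{equation}

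\emph{Step 2: blocks.} A \emph{block} with $j$ neurons is a stable system with scalar input $u$, scalar output $y$ and $D_{11}=0$, which has two further properties:
\begin{itemize}
\item its $\ell_\infty$ gain from $u$ to $y$ is at most one for every $(\Delta_t)$;
\item its linear part has the form $v=Gw+au$, $y=bw$, with $G_{j1}\equiv0$.
\end{itemize}
Given points $z_2,\dots,z_j\ne1$ on the unit circle, its \emph{path gain} is
\[
\Pi=|a_j(1)|\,|b_1(1)|\prod_{i=2}^j|G_{i-1,i}(z_i)| .
\]
A single neuron, with $v=u$ and $y=w$, is a block with no states and $\Pi=1$.

\emph{Step 3: closing a loop around a block.} Let $\mathcal H$ be the input-output map of a block. With a new input $f$, form the loop
\begin{equation}\label{eq:down}
\xi=r(K\xi+\mathcal HL\xi)+\rho f .
\end{equation}
Write $(\mathcal Hu)_t=\sum_lh_{t,l}u_{t-l}$. Then $\sum_l|h_{t,l}|\le1$, and $\sum_ll|h_{t,l}|$ is bounded uniformly in $t$ and $(\Delta_t)$. Put $\delta_t=\sum_lh_{t,l}\in[-1,1]$. The variation bound of Step 1 gives
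\[
|(\mathcal HL\xi)_t-\delta_t(L\xi)_t|\le O(\omega)\|\xi\|_\infty,
\]
with a constant depending only on the block and on $\nu$. Now $K+\delta_tL$ is a convex combination of $K_+$ and $K_-$. The $\ell_\infty$ loop gain is thus at most $r(1+O(\omega))\le1-\rho/2$ for small $\omega$. Hence \eqref{eq:down} is stable, and $\|\xi\|_\infty\le2\|f\|_\infty$ from zero state. Its linear part is
\begin{equation}\label{eq:closed}
v=(G+aTb)w+\frac\rho r\,aTf,\qquad\xi=\frac{r\,bw+\rho f}{1-rK}.
\end{equation}

\emph{Step 4: adding a neuron.} With the same $\omega$, generate $f$ from a new input $u$ through a new neuron $(v',w')$, numbered $j+1$:
\begin{equation}\label{eq:up}
v'=r(Kv'+Lw')+\rho u,\qquad f=Fv' .
\end{equation}
Here $F$ has impulse response $(1-\vartheta)\vartheta^{l-1}\cos\omega l$, $l\ge1$. If $w'_t=\delta'_tv'_t$ with $|\delta'_t|\le1$, then
\[
Kv'+Lw'=K_+\Bigl(\frac{1+\delta'}2v'\Bigr)+K_-\Bigl(\frac{1-\delta'}2v'\Bigr).
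\]
The $\ell_1$ loop gain is therefore at most $r$, and \eqref{eq:up} is stable. For $\vartheta$ near one the weighted loop gain is at most $1-\rho/2$. From zero state this gives
\[
\sum_{\tau\le t}\vartheta^{t-\tau}|v'_\tau|\le2\sum_{\tau\le t}\vartheta^{t-\tau}|u_\tau|\le\frac{2\|u\|_\infty}{1-\vartheta}.
\]
It follows that $\|f\|_\infty\le2\|u\|_\infty$ and $\|\xi\|_\infty\le4\|u\|_\infty$.

When all neuron outputs are zero, $\xi$ equals $\xi^0=\rho^2F(1-rK)^{-2}u$, so $\xi^0$ obeys the same bound. Realize $\xi^0$ by a separate stable filter, and take the output $y=(\xi-\xi^0)/8$. The result is a block with $j+1$ neurons: its gain is at most one, its linear part has no transfer from $u$ to $y$, no old neuron drives the new one, and strict causality of $K,L,F$ keeps $D_{11}=0$. The two loops and $F$ add $2(2\nu+1)+2$ states, and $\xi^0$ adds as many again, for a total of $8(\nu+1)$.

By \eqref{eq:closed} and \eqref{eq:up}, the new block has
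\[
a^{\rm new}_{j+1}(1)=1,\qquad
G^{\rm new}_{j,j+1}=\frac\rho r\,a_jT^2F,\qquad
b_1^{\rm new}(1)=\frac{r}{8\rho}\,b_1(1).
\]
Take $z_{j+1}=e^{i\omega}$. For fixed $\omega$ we have $F(e^{i\omega})\to1/2$ as $\vartheta\uparrow1$. As $\omega\to0$, we have $a_j(e^{i\omega})\to a_j(1)$, and the old factors $G_{i-1,i}(z_i)$ change by $o(1)$ because $T(z_i)\to0$. The new path gain thus has iterated limit $\gamma^2\Pi/16$. Choosing first $\omega$ and then $\vartheta$, we make it at least $\gamma^2\Pi/17$.

\emph{Step 5: a cycle.} By induction there is a block with $k$ neurons and $\Pi\ge(\gamma^2/17)^{k-1}$. Apply Step 3 once more, with $f=0$, and call the resulting transfer matrix $\bar G$. Since $G_{k1}=0$, we have $\bar G_{k1}=a_kTb_1$. With $z_1=e^{i\omega}$ and this last $\omega$ small, \eqref{eq:tau} gives
\begin{equation}\label{eq:cycle}
|\bar G_{k1}(z_1)|\prod_{i=2}^k|\bar G_{i-1,i}(z_i)|\ge\frac{\gamma^{2k-1}}{17^k}.
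\end{equation}
This system is stable and has at most $8k(\nu+1)$ states.

\emph{Step 6: using the remaining neurons.} Let $\mu=\lfloor(q/k+1)/2\rfloor$, so that $k(2\mu-1)\le q$ and $\mu\ge q/(3k)$. Replace each neuron $(v,w)$ by the following equilibrium network with neurons $(\hat v_j,\hat w_j)$, $1\le j\le2\mu-1$:
\begin{equation}\label{eq:amp}
\zeta_0=-v,\quad\zeta_{2\mu}=v,\quad
\zeta_j=\frac{\zeta_{j-1}+\zeta_{j+1}+\hat w_j}{2},\quad
\hat v_j=\frac{\zeta_{j+1}-\zeta_{j-1}}2,\quad w=\zeta_\mu .
\end{equation}
The auxiliary variables $\zeta_j$ are determined linearly by $(v,\hat w)$. If $\hat w_j=\delta_j\hat v_j$ with $|\delta_j|\le1$, then $\zeta_j$ is an average of its neighbours with the positive weights $\frac12\pm\frac{\delta_j}4$. By the maximum principle the solution is unique and $|w|\le|v|$. The enlarged system is therefore well-posed and stable. When $k=q$ we have $\mu=1$, and $D_{11}$ is still zero.

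Suppose the enlarged system satisfies \eqref{eq:old}. Evaluating that inequality on a complex steady state at a point $z$ of the unit circle gives $|\hat v|_\Lambda\le\kappa|\hat w|_\Lambda$. Let $\lambda_i$ be the sum of the entries of $\Lambda$ over the $i$th copy of \eqref{eq:amp}. Take $\hat w_j=1$ throughout copy $i$, and $\hat w=0$ elsewhere. In copy $i$,
\[
\zeta_j=(j/\mu-1)v+j(2\mu-j)/2,
\]
so its output is $\mu^2/2$. Any other copy $i'$ has output zero, and in it every $\hat v_j$ equals $v/\mu=\bar G_{i'i}(z)\mu/2$. Hence
\[
\lambda_{i'}\,(\mu/2)^2\,|\bar G_{i'i}(z)|^2\le\kappa^2\lambda_i\qquad(i'\ne i).
\]
Multiply these inequalities around the cycle \eqref{eq:cycle}. The $\lambda_i$ cancel, leaving
\[
\kappa\ge\frac{\mu}{34}\,\gamma^{2-1/k}.
\]
Finally take $\nu=\lfloor n/(8k)\rfloor-1\ge\max\{2,n/(16k)\}$, and pad the system with unused states and neurons. With \eqref{eq:tau} this proves \eqref{eq:gap}.

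\subsection{Proof of Theorem~\ref{th:slack}}\label{app:slack}
Let $\kappa>q/(1-\alpha(M)/\bar\alpha)$. Choose $\alpha>\alpha(M)$ with $q/\kappa<1-\alpha/\bar\alpha$. Appendix~\ref{app:exact}, with $\alpha$ in place of $\bar\alpha$, provides a norm $V$ satisfying \eqref{eq:norm} on the cube.

Suppose \eqref{eq:old} is infeasible. Separate the convex cone of its left sides from the negative definite matrices. This gives a nonzero positive semidefinite matrix, which we take as the covariance of a centred Gaussian vector $(x,w)$, such that
\[
\Cov(x^+)\succeq\bar\alpha^2\Cov(x),\qquad\E v_i^2\ge\kappa^2\,\E w_i^2\quad(1\le i\le q).
\]
The first inequality and Jensen's inequality give $\E V(x^+)\ge\bar\alpha\,\E V(x)$.

Let $E_i$ be the event $|w_i|>|v_i|$. It is null if $\E w_i^2=0$. Otherwise it is the event that $v_i+w_i$ and $v_i-w_i$ have opposite signs. Their correlation is at least $(\kappa^2-1)/(\kappa^2+1)$, so
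\[
\Pr(E_i)\le\frac1\pi\arccos\frac{\kappa^2-1}{\kappa^2+1}=\frac2\pi\arctan\frac1\kappa\le\frac{2}{\pi\kappa}.
\]
Write $(v_i,w_i)$ as a linear function of a standard Gaussian $g\in\R^2$, and write $x^+=Lg+\xi$ with $\xi$ centred Gaussian and independent of $g$. Fix a unit vector $e\in\R^2$ and let $\varsigma=\operatorname{sign}\langle g,e\rangle$. Then $\E[\varsigma g\mid|g|]=\frac2\pi|g|e$, and $\varsigma\xi$ has the law of $\xi$ and is independent of $g$. Therefore
\[
\E V(x^+)=\E V(L\varsigma g+\varsigma\xi)
\ge\E V\bigl(\tfrac2\pi|g|Le+\xi\bigr)
\ge\tfrac2\pi\,\E V\bigl(|g|Le+\xi\bigr).
\]
The last step uses that $t\mapsto\E V(a+t\xi)$ is even and convex. The final expectation is the conditional mean of $V(x^+)$ given $g/|g|=e$. Since $E_i$ depends only on $g/|g|$,
\[
\E[V(x^+)\mathbf 1_{E_i}]\le\tfrac\pi2\Pr(E_i)\,\E V(x^+)\le\kappa^{-1}\E V(x^+).
\]

Outside $\bigcup_iE_i$ we have $w=\Delta v$ for some $\Delta$ in the cube, so $V(x^+)\le\alpha V(x)$. Thus
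\[
(1-q/\kappa)\,\E V(x^+)\le\alpha\,\E V(x)\le(\alpha/\bar\alpha)\,\E V(x^+).
\]
This forces $\E V(x^+)=0$, and so $x=0$ almost surely. Outside $\bigcup_iE_i$, which has probability less than one, $d(\Delta)>0$ then gives $w=0$. A centred Gaussian vector that vanishes with positive probability has zero covariance, a contradiction. This proves the upper bound.

For the lower bound take $A$, $B_1$ and $C_1$ to be zero, and use \eqref{eq:amp} with $v=0$ and $\mu=\lceil q/2\rceil$. Then $M\in\Dc$ and $\alpha(M)=0$. The complex solution $\zeta_j=e^{i\pi j/\mu}-1$ has $|\hat v_j|=\sin(\pi/\mu)$ and $|\hat w_j|=2-2\cos(\pi/\mu)$ for every $j$. So \eqref{eq:old} requires $\kappa>\frac12\cot(\pi/(2\mu))\ge\frac12\cot(\pi/q)$.

\end{document}
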